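# Recentered Parallel MCMC under Arbitrary Priors: The Critical Shard Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how large data shards must be for the full posterior to be recoverable with little communication under a general prior. Let $N$ observations be split into $K$ shards of size $M$, and let $D=N\varepsilon_N^2$, where $\varepsilon_N$ is the contraction rate of the full posterior. We recenter rescaled subposteriors by a linear tilt and average them. After $O(\log N)$ exchanges of one gradient per machine, the average converges to the full posterior in total variation once $M$ exceeds $D^2$ by logarithmic factors. The prior may be discrete, multimodal or infinite-dimensional. For a class of Dirichlet process mixtures, shards of polylogarithmic size suffice. We then show that no method can improve this threshold. In well-conditioned Gaussian regression with $p$ covariates, the worst-case cost of one posterior draw jumps at $M\approx D^2$ from at most about $Kp$ bits to at least about $p^2\min(K,D^2/M)$ bits, however many rounds are allowed. The latter bound is attained, up to logarithms, when $K\le p$.

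## 1 Introduction

When data are stored in shards, an ordinary MCMC run must consult every shard at every step. Divide-and-conquer methods run one chain per shard instead. Wu and Robert [22] keep the whole prior on each shard and raise the shard likelihood to the power $K$, as in [13, 19]. They then translate the resulting subposteriors to a common mean and mix them. Their argument uses the Bernstein–von Mises theorem in fixed dimension, but they suggest that the construction should also work for nonparametric priors, and that $M$ need not be a power of $N$. Behind both suggestions lies one question: how large must the shards be when the posterior is far from Gaussian?

Existing guarantees leave this open. The approximation theorems of [9, 12] concern regular models of fixed dimension. Nonparametric results such as [10, 13, 19, 20] give contraction rates or coverage, which do not imply closeness to the full posterior. The methods of [5, 14] become exact as the Monte Carlo effort grows, but do not identify a critical shard size. The closest result is due to Zhao and Tang [25]; see also [24]. For a subsampling chain with a gradient control variate and minibatches of size $M$, they obtain total variation error $1/M$ up to logarithms. They assume a fixed dimension, a nonsingular Hessian, a Lipschitz prior density and $M\gtrsim\sqrt N$.

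This article makes three contributions. First, we give a total variation bound in which the prior enters only through prior mass and posterior contraction, and the ambient dimension does not appear. Second, we show that the same local samplers can find the common center without knowing the contraction rate. Third, we prove that the resulting threshold $M\approx D^2$ is optimal among all interactive protocols, even for a single draw. The lower bound holds in a regime where the least squares estimator can be computed with nearly linear communication.

Several ingredients are borrowed. The tilt is the gradient correction of [9, 18], also used as a control variate in [1, 15]. Refining a reference point by tempering appears in [25], and our estimates for tempered posteriors follow [2, 23]. The communication lemma adapts arguments of [3, 4, 6, 17]; in particular, Dagan and Shamir [4] prove a quadratic bound for detecting a planted correlation. The hard prior uses the invariance of stable random weights under reweighting [11, 16].

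Section 2 gives the method and the theorems. Section 3 treats three examples, and Section 4 concludes. The proofs are in the Appendix.

## 2 Averaging Tilted Subposterior Distributions

Let $\mathcal X=(X_1,\dots,X_N)$ be i.i.d. with log-density $\ell(\theta_0,\cdot)$. The indices are split into shards $I_1,\dots,I_K$ of size $M=N/K$. The parameter set $\Theta\ni\theta_0$ lies in a real vector space and carries a prior $\Pi$. All functions below are assumed jointly measurable. Put $L_N(\theta)=\sum_j\ell(\theta,X_j)$ and $\Pi_\beta\propto e^{\beta L_N}\Pi$, so that $\Pi_1$ is the full posterior.

We suppose that $\ell(\cdot,x)$ has a supporting linear functional $\dot\ell(c,x)$ at each $c\in\Theta$:
$$
b(x;\theta,c):=\ell(c,x)+\dot\ell(c,x)[\theta-c]-\ell(\theta,x)\ \ge 0 .
$$
This holds for canonical generalized linear models, and for mixtures parametrized by the mixing measure. It does not restrict the shape of $\Pi$.

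For a power $\beta\in(0,1]$ and a center $c$, define
$$
S(\theta)=\beta\sum_{j=1}^N\dot\ell(c,X_j)[\theta-c],\qquad B_i(\theta)=\beta K\sum_{j\in I_i}b(X_j;\theta,c).
$$
Given a truncation level $r$, the recentered subposteriors and their average are
$$
Q_i\propto \mathbf 1_{\Theta_i}\,e^{S-B_i}\,\Pi,\qquad \Theta_i=\{S\le 2r,\ B_i\le 3r\},\qquad \bar Q=\frac1K\sum_{i=1}^K Q_i. \tag{1}
$$
If $\Pi(\Theta_i)=0$, set $Q_i=\Pi$. For $\beta=1$, the measure $Q_i$ is the rescaled subposterior of [22], tilted to have the full-data score at $c$ and then truncated. Once that score is known, machine $i$ needs only its own observations.

> **Algorithm 1.** *Input:* the shards, a level $r$ and a ratio $\lambda\ge2$.
>
> Set $T=\lceil\log N/\log\lambda\rceil$ and $\beta_t=\lambda^{t-T}$ for $1\le t\le T$. Draw $c_0\sim\Pi$. For $t=1,\dots,T$:
>
> 1. Each machine publishes its score at $c_{t-1}$.
> 2. Each machine forms $Q_i$ from (1), with $\beta=\beta_t$ and $c=c_{t-1}$.
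> 3. If $t<T$, a uniformly chosen machine $i$ draws $c_t\sim Q_i$ and publishes it.
>
> *Output:* the final $\bar Q$, which can be sampled in parallel with no further exchanges.

In the following assumptions $A,\omega,D\ge1$, and $\rho$ is a pseudometric on $\Theta$ of diameter at most $A$.

**Assumption 1:** For all $\theta,c\in\Theta$, with $b=b(X_1;\theta,c)$ and $\rho=\rho(\theta,c)$,
$$
\rho^2/A\le \mathbb E b\le A\rho^2,\qquad \mathbb E\exp\Big\{\frac{b}{\omega(\rho^2+1/N)}\Big\}\le2 .
$$

**Assumption 2:** For all $\theta\in\Theta$, with $l=\ell(\theta,X_1)-\ell(\theta_0,X_1)$ and $\rho_\theta=\rho(\theta,\theta_0)$,
$$
\mathbb E e^{l/2}\le e^{-\rho_\theta^2/A},\qquad \max\{\mathbb E e^{-l/A},\ \mathbb E e^{(1+1/A)l}\}\le e^{A\rho_\theta^2}.
$$

**Assumption 3:** $\Pi(N\rho_\theta^2\le D)\ge e^{-D}$ and $\mathbb E\,\Pi_1(N\rho_\theta^2>D)\le\eta$.

Only Assumption 3 involves the prior. It consists of the usual prior mass condition and posterior contraction, both at rate $\sqrt{D/N}$.

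**Theorem 1:** *Under Assumptions 1–3, Algorithm 1 with $r=\sqrt M/\omega$ satisfies*
$$
\mathbb E\,\|\bar Q-\Pi_1\|_{TV}\le C\Big(T\lambda^2\,\frac{\omega^2D^2}{M}+\eta\Big),
$$
*where $C$ depends only on $A$. If $Q_1$ replaces $\bar Q$ throughout the algorithm, the bound is $C(T\lambda\omega D/\sqrt M+\sqrt\eta)$, and $M$ need not divide $N$.*

For the converse, consider Gaussian regression,
$$
y=\langle x,\theta_0\rangle+\mathcal N(0,1),\qquad x\sim\mathcal N(0,\Sigma),\qquad \tfrac12I_p\preceq\Sigma\preceq2I_p, \tag{2}
$$
with $\Theta$ the unit ball. Assumptions 1 and 2 hold with absolute constants (Example 1).

In a *protocol*, the machines write bits on a common board, for any number of rounds and with shared or private randomness. The board determines who writes next, and which machine finally outputs a point $\hat\theta$. Local computation and the output itself are free. The protocol may depend on $\Pi$, but $\Sigma$ and $\theta_0$ are unknown. Its *error* is $\mathbb E\|\mathrm{Law}(\hat\theta\mid\mathcal X)-\Pi_1\|_{TV}$.

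Write $\tau=\log M$, and let $M\to\infty$ with $p$ even and
$$
\tau^4\le K\le M,\qquad \tau^2D\le p\le M. \tag{3}
$$

**Theorem 2:** *Assume (3) and $D\ge\tau^6\sqrt M$. There are priors with at most $e^D$ atoms, all in $\{N|\theta|^2\le D/2\}$, with the following property. For any sequence of protocols writing at most*
$$
\tau^{-13}\,p^2\min(K,\,D^2/M)
$$
*bits, there are matrices $\Sigma$ in (2) for which the error at $\theta_0=0$ tends to one.*

These priors satisfy Assumption 3 at $\theta_0=0$ with $\eta=0$, so the two theorems concern the same class of problems. Let $\mathsf{CC}$ be the least number of bits with which, for every prior on $\Theta$, some protocol has error at most $1/10$ at all $(\Sigma,\theta_0)$ where Assumption 3 holds with $\eta=1/\tau$.

**Corollary 1:** *Assume (3) and let $M$ be large. If $D\le\sqrt M/\tau$, then $\mathsf{CC}\le C\tau^2Kp$. If $D\ge\tau^6\sqrt M$, then*
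$$
\tau^{-13}p^2\min(K,D^2/M)\ \le\ \mathsf{CC}\ \le\ C\tau^4\big\{Kp+p^2\min(K,D^2/M)\big\}.
$$

**Remark 1:** Averaging improves $D/\sqrt M$ to $D^2/M$. The tilts sum to zero, so before truncation $\Pi_\beta$ is exactly the normalized geometric mean of the $Q_i$. Their first-order errors therefore cancel in the arithmetic mean.

**Remark 2:** Translation cannot replace tilting, since it moves the atoms of a spike-and-slab or discrete posterior. Even in regular models, Theorem 1 of [22] needs a condition on $K$. Its proof bounds the gap between the centers by $O_P(N^{-1/2})$, where $o_P(N^{-1/2})$ is required. For normal data this gap in the variance coordinate is $\sigma^2\chi^2_{K-1}/N$, which forces $K=o(M)$.

**Remark 3:** The algorithm does not use $D$. Whenever the bound tends to zero, $\bar Q$ inherits the adaptive contraction of the full posterior. If $M\ge\omega^2D^2N^{3\delta}$ for a fixed $\delta>0$, the choice $\lambda=N^\delta$ needs only $\lceil1/\delta\rceil$ rounds.

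## 3 Examples

Under Assumption 2, the squared Hellinger distance, the Kullback–Leibler divergence and $\mathbb El^2$ are all of order $\rho_\theta^2$. Hence the entropy and prior mass conditions of [7, Theorem 2.1] at rate $\varepsilon_N$ give Assumption 3 with $D\asymp N\varepsilon_N^2$ and $\eta\to0$. We take $\lambda=2$.

**Example 1:** (Linear and logistic regression) Let $\ell=y\langle x,\theta\rangle-\psi(\langle x,\theta\rangle)$, where $\psi''$ is continuous and $0<\psi''\le1$. The dimension may be infinite. Assume that $\|\langle x,h\rangle\|_{\psi_2}\le C\|\langle x,h\rangle\|_{L_2}$ for all $h$, and that $\|\langle x,\theta\rangle\|_{L_2}$ is bounded on $\Theta$. Set $\rho(\theta,c)=\|\langle x,\theta-c\rangle\|_{L_2}$.

Then $0\le b\le\langle x,\theta-c\rangle^2/2$. The reverse inequality holds up to a constant on the event that both linear predictors are bounded by a large constant. By Cauchy–Schwarz, this event carries at least half of $\rho^2$. This gives Assumption 1 with $\omega=O(1)$. With $u_0=\langle x,\theta_0\rangle$ and $u=\langle x,\theta-\theta_0\rangle$,
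$$
\log\mathbb E[e^{tl}\mid x]=\psi(u_0+tu)-t\psi(u_0+u)-(1-t)\psi(u_0).
$$
For $t\notin[0,1]$ this is at most $t(t-1)u^2/2$. For $t=1/2$ it is nonpositive, and at most $-u^2/C$ when the predictors are bounded. Assumption 2 follows.

Thus $M\gg(N\varepsilon_N^2)^2\log N$ suffices. For instance, let $\mathbb Exx^\top\preceq CI_p$. Draw a support size $k$ with probability proportional to $(pN)^{-k}$, then a uniform support, then $\theta$ uniformly in its unit ball. For an $s$-sparse $\theta_0$ in the unit ball, counting supports gives $D\asymp s\log(pN)$. The whole posterior, including its model probabilities, is recovered when
$$
M\gg s^2\log^2(pN)\log N .
$$
No minimal signal strength is needed, and $p$ may far exceed $N$.

**Example 2:** (Dirichlet process mixtures) On the $d$-dimensional torus let $f_\theta=\varphi*\theta$, where $\varphi$ is a fixed wrapped normal density. Give the mixing measure $\theta$ a Dirichlet process prior whose base measure is the uniform probability. The true mixing measure is arbitrary.

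Take $\dot\ell(c,x)[\theta-c]=f_\theta(x)/f_c(x)-1$ and $\rho=\|f_\theta-f_c\|_2$. All densities are bounded above and below, so $b\asymp(f_\theta-f_c)^2$ and Assumption 2 holds. The lowest $J\asymp(\log N)^{d/2}$ Fourier coefficients determine each $f_\theta$ uniformly to within $1/N$. Hence $\|f_\theta-f_c\|_\infty\le\sqrt J\rho+2/N$, and Assumption 1 holds with $\omega\asymp J$. The same truncation bounds the entropy at scale $N^{-1/2}$ by $CJ\log N$.

By Carathéodory's theorem, some measure with $O(J)$ atoms shares these coefficients with $\theta_0$. Partition the torus into the grid cubes of side $1/N$ that contain these atoms, and the remainder. The Dirichlet density of the cell masses is at least the product of its parameters. Therefore $\Pi(\rho_\theta\le C/N)\ge e^{-CJ\log N}$, and we may take $D\asymp J\log N$.

Theorem 1 now recovers the posterior of the mixing measure itself, in total variation, when
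$$
M\gg(\log N)^{2d+3}.
$$
Both suggestions of [22] thus hold in this model once translation is replaced by tilting.

**Example 3:** (Nonparametric regression) Let $y=\theta(x)+\mathcal N(0,1)$, with any design distribution and any prior whose posterior contracts in supremum norm at rate $\varepsilon_N$. Let $c$ be an estimator, symmetric in the observations, with the same rate. In (1) take $\beta=1$ and replace every $\Theta_i$ by $\{\|\theta-c\|_\infty\le2\varepsilon_N\}$. Inequality (7) below, applied to the prior restricted to this set, gives
$$
\mathbb E\|\bar Q-\Pi_1\|_{TV}\le e^{2N^2\varepsilon_N^4/M}-1+o(1).
$$
At the Hölder rate $(\log N/N)^{\alpha/(2\alpha+1)}$, shards of size $M\gg N^{2/(2\alpha+1)}\log^2N$ suffice.

## 4 Conclusion

For general priors, the critical shard size is $(N\varepsilon_N^2)^2$ up to logarithms. Above it, an average of recentered subposteriors reproduces the full posterior after a few gradient exchanges. Below it, in the range (3), no protocol can do substantially better in the worst case than pooling Gram matrices until that size is reached.

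Theorem 1 concerns the laws targeted by the local chains and does not bound their mixing times. Theorem 2 concerns a worst-case prior at a fixed true parameter. Particular priors may allow smaller shards, and we do not determine the threshold when the true parameter is itself drawn from the prior.

## 5 Appendix

Symbols introduced in a subsection are local to it.

### 5.1 Proof of Theorem 1

Fix $\beta$ and $c$, and put
$$
b_j=\beta\, b(X_j;\theta,c),\qquad B=\sum_jb_j,\qquad V=K\sum_jb_j^2,\qquad Z=\int e^{S-B}d\Pi .
$$
Then $\Pi_\beta=Z^{-1}e^{S-B}\Pi$ and $K^{-1}\sum_iB_i=B$. To accommodate rounding later, we allow any sets satisfying
$$
\{S\le r,\ B_i\le2r\}\subset\Theta_i\subset\{S\le3r,\ B_i\le4r\}. \tag{4}
$$

**Lemma 1:** *Fix the data and $c$, and let the partition be uniformly random. Let $r\ge2$ and $\kappa\ge1$. Put $G=\{S\le r,B\le r\}$, $F=\{V\le\kappa\max(1,B^2/r^2)\}$ and*
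$$
\epsilon=\Pi_\beta(G^c)+e^{32\kappa}\!\int\min(1,V)\,d\Pi_\beta+\frac{e^{3r}}Z\big\{e^{-r^2/(8\kappa)}+\Pi(F^c)\big\}.
$$
*Then $\mathbb E\|\bar Q-\Pi_\beta\|_{TV}\le2\epsilon$ and $\mathbb E\|Q_1-\Pi_\beta\|_{TV}^2\le2\epsilon$.*

**Proof:** Let $w_i=\mathbf 1_{\Theta_i}e^{B-B_i}$ and $z_i=\int w_i\,d\Pi_\beta$. A convex function of a sample sum has no larger expectation without replacement than with replacement [8, Theorem 4]. Since $b_j\ge0$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$, this gives
$$
\mathbb Ee^{t(B-B_i)}\le e^{t^2V/2}\qquad(t\ge0).
$$

On $F\cap\{B\le8r\}$ we have $V\le64\kappa$, so $\mathbb Ew_i\le1+e^{32\kappa}\min(1,V)$. On $F\cap\{B>8r\}$, Chernoff's bound gives
$$
\mathbb P(\theta\in\Theta_i)\le\mathbb P(B-B_i\ge B/2)\le e^{-B^2/(8V)}\le e^{-r^2/(8\kappa)} .
$$
On this last set and on $F^c$, use $w_i\,d\Pi_\beta\le Z^{-1}e^{3r}\mathbf 1_{\Theta_i}d\Pi$. Adding the three regions,
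$$
\mathbb Ez_i\le\Pi_\beta(G)+\epsilon. \tag{5}
$$

For $\theta\in G$ we have
$$
w_ie^{1-z_i}\ge2+B-B_i-z_i,\qquad w_i\ge1+B-B_i,\qquad \sqrt{w_i}\ge1+\tfrac12(B-B_i). \tag{6}
$$
On $\Theta_i$ these follow from $e^x\ge1+x$. Off $\Theta_i$ we have $B-B_i<-r\le-2$, so the right sides are negative.

Since $1/z\ge e^{1-z}$, we have $Q_i\ge w_ie^{1-z_i}\Pi_\beta$; this is trivial if $z_i=0$. Let $\bar z=K^{-1}\sum_iz_i$. Averaging the first two inequalities of (6) gives
$$
\bar Q\ge(2-\bar z)\mathbf 1_G\,\Pi_\beta,\qquad \bar z\ge\Pi_\beta(G).
$$
Therefore $\|\bar Q-\Pi_\beta\|_{TV}\le\Pi_\beta(G^c)+\bar z-\Pi_\beta(G)$, and (5) proves the first claim.

For the second, the usual bound by the Hellinger affinity gives
$$
\|Q_1-\Pi_\beta\|_{TV}^2\le1-\frac{(\int\sqrt{w_1}\,d\Pi_\beta)^2}{z_1}\le\int(\sqrt{w_1}-1)^2d\Pi_\beta .
$$
The outer inequality also holds if $z_1=0$. By (5), (6) and $\mathbb EB_1=B$, the right side has mean at most $\epsilon+\Pi_\beta(G^c)\le 2\epsilon$. This part uses only that $I_1$ is a uniform $M$-subset. ∎

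With no truncation, the same proof applies with $G=\Theta_i=\Theta$ and yields
$$
\mathbb E\|\bar Q-\Pi_\beta\|_{TV}\le\int(e^{V/2}-1)\,d\Pi_\beta. \tag{7}
$$

**Lemma 2:** *Put $\beta_0=0$. Let $\beta=\beta_t$ and $r=\sqrt M/\omega$, and draw $c$ from $\Pi_{\beta_{t-1}}$ given the data. For some $\kappa$ and $C$ depending only on $A$,*
$$
\mathbb E\min(1,\epsilon)\le C\delta_t,\qquad \delta_t:=\lambda^2D^2/r^2+\eta\mathbf 1_{\{t=T\}} .
$$

**Proof:** We may assume that $r$ exceeds a large constant. Write $\Lambda(\theta)=L_N(\theta)-L_N(\theta_0)$.

*Step 1: tempered posteriors.* Let $\Pi'$ be the prior conditioned on $\{N\rho_\theta^2\le D\}$, and put $H=D+(-\int\Lambda\,d\Pi')_+$. By Jensen's inequality, for all $\gamma\in[0,1]$,
$$
\int e^{\gamma\Lambda}d\Pi\ge e^{-H},\qquad \frac{d\Pi_\gamma}{d\Pi}\le e^{H+\gamma\Lambda}. \tag{8}
$$
Jensen's inequality and Assumption 2 also give $\mathbb E\exp(-\int\Lambda\,d\Pi'/A)\le e^{AD}$. Hence $\mathbb EH^2\le CD^2$.

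Suppose a data-dependent function $u$ satisfies $\mathbb E\int e^{u+\gamma\Lambda}d\Pi\le1$. For $\theta\sim\Pi_\gamma$, (8) gives $\mathbb Ee^{u(\theta)-H}\le1$, and so $\mathbb E\,u(\theta)_+^2\le CD^2$. By Assumption 2 and $\mathbb Ee^l\le1$, this applies to:

- $u=\pm\gamma\Lambda$ and $u=2\gamma N\rho_\theta^2/A$, when $\gamma\le1/2$;
- $u=-\Lambda$ and $u=\Lambda/A-AN\rho_\theta^2$, when $\gamma=1$.

Draw $\theta\sim\Pi_\beta$ independently of $c$ given the data, and set
$$
R=H+\beta\{N\rho_\theta^2+|\Lambda(\theta)|+N\rho_c^2+|\Lambda(c)|\}.
$$
For $t\ge2$ we have $\beta=\lambda\beta_{t-1}$ with $\beta_{t-1}\le1/2$. For $t=1$, the terms involving $c$ have second moment at most $C\lambda^2$, because $\beta\le\lambda/N$, $\rho\le A$ and $\mathbb El^2\le C$. Using Assumption 3 when $\beta=1$, we obtain
$$
\mathbb E\min(1,R^2/r^2)\le C\delta_t. \tag{9}
$$

*Step 2: regular pairs.* For a fixed pair $(\theta,c)$ put $s=\rho^2(\theta,c)+1/N$ and $\xi_j=b(X_j;\theta,c)/(\omega s)$. Call the pair *regular* if
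$$
\Big|\sum_j(\xi_j-\mathbb E\xi_j)\Big|\le\frac N{2A\omega}\qquad\text{and}\qquad\sum_j\xi_j^2\le C_1N .
$$
By Bernstein's inequality, the first condition fails with probability at most $2e^{-N/(C\omega^2)}$. For the second, $\mathbb P(\max_j\xi_j>8\sqrt N)\le2e^{-7\sqrt N}$, and
$$
\mathbb E\exp\Big\{\frac{\xi_j^2\mathbf 1_{\{\xi_j\le8\sqrt N\}}}{16\sqrt N}\Big\}\le1+\frac{\mathbb E\xi_j^2e^{\xi_j/2}}{16\sqrt N}\le1+\frac C{\sqrt N}.
$$
Choose $C_1$ large and apply Markov's inequality. Since $r^2\le N/\omega^2\le N$, each fixed pair is irregular with probability at most $Ce^{-7r}$.

For a regular pair, Assumption 1 gives
$$
B\le2A\beta Ns,\qquad \beta Ns\le2AB+2,\qquad V\le C_1(\beta Ns)^2/r^2 .
$$
Thus $\theta\in F$ for a suitable $\kappa=\kappa(A)$. Moreover $\beta Ns\le2R$ and $S=B+\beta\{\Lambda(\theta)-\Lambda(c)\}$. A regular pair therefore has $\max(S,B)\le5AR$ and $V\le CR^2/r^2$.

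*Step 3: change of measure.* On $\{R\le r\}$, (8) bounds the density of $(\theta,c)$ with respect to $\Pi\otimes\Pi$ by $e^{2r}$. By Fubini's theorem,
$$
\mathbb P\{(\theta,c)\text{ is irregular},\ R\le r\}\le Ce^{-5r}.
$$
Together with (9), this bounds the means of the first two terms of $\epsilon$ by $C\delta_t$.

By (9), the event $H+\beta|\Lambda(c)|\le r$ fails with probability at most $C\delta_t$. On this event, both $Z^{-1}$ and the density of $c$ with respect to $\Pi$ are at most $e^r$. Fubini's theorem bounds the mean of the third term on this event by
$$
e^{4r-r^2/(8\kappa)}+Ce^{5r-7r}\le C/r^2 .
$$
This proves the lemma. ∎

**Proof of Theorem 1:** We may assume $r\ge2$. The data are i.i.d. and $\Pi_\beta$ is symmetric in them, so we may take the partition to be uniform and independent of the data. Let $e_t=\mathbb E\|\bar Q^{(t)}-\Pi_{\beta_t}\|_{TV}$ be the error at stage $t$, with $e_0=0$.

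Consider the joint law of the data, the partition and $c_{t-1}$. It is within $e_{t-1}$, in total variation, of the law under which $c_{t-1}$ is drawn from $\Pi_{\beta_{t-1}}$. Under the latter law, the partition is uniform given the data and the center. Lemmas 1 and 2 therefore give $e_t\le e_{t-1}+C\delta_t$. With $Q_1$ in place of $\bar Q$, they give $e_t\le e_{t-1}+C\sqrt{\delta_t}$. Summing over $t$ proves both bounds. ∎

### 5.2 Proof of Theorem 2

We construct a posterior whose mass lies on a few atoms. After all local scores are revealed, these atoms remain hidden among superpolynomially many candidates. They are singled out by a weak correlation spread over all the shards. The first lemma bounds the chance of finding such a candidate.

**Lemma 3:** *Under $\mathbb P_0$, let the $K$ machines hold independent standard Gaussian vectors $\xi_i$. Under $\mathbb P_k$, for $k$ in a finite set, let them hold $\xi_i+\Delta_{k,i}$, where $|\Delta_{k,i}|\le\delta\le1$. Let $\nu_k\ge0$ satisfy*
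$$
\sum_k\nu_k\langle\Delta_{k,i},z\rangle^2\le\gamma|z|^2\qquad\text{for all }i\text{ and }z.
$$
*If $\hat k$ is determined by a transcript of at most $n$ bits, then*
$$
\sum_k\nu_k\,\mathbb P_k(\hat k=k)\le2\max_k\nu_k+C\gamma n+CKe^{-1/(C\delta^2)}\sum_k\nu_k .
$$

**Proof:** Condition on the randomness of the protocol. Clip the likelihood ratio $\exp(\langle\Delta_{k,i},\xi_i\rangle-|\Delta_{k,i}|^2/2)$ to $[1/2,2]$, and normalize it to have mean one. The result $\phi_{k,i}$ lies in $[1/4,4]$ and is a $4$-Lipschitz function of $\langle\Delta_{k,i},\xi_i\rangle$. By Gaussian tail bounds, $\tilde{\mathbb P}_k=(\prod_i\phi_{k,i})\mathbb P_0$ is within $CKe^{-1/(C\delta^2)}$ of $\mathbb P_k$ in total variation.

The inputs that produce a given transcript form a product set $\prod_i\mathcal A_i$. The likelihood ratio of that transcript is therefore $\prod_ir_{k,i}$, where $r_{k,i}=\mathbb E_0[\phi_{k,i}\mid\xi_i\in\mathcal A_i]$. Each $r_{k,i}$ lies in $[1/4,4]$ and has $\mathbb P_0$-mean one. The relative entropy of the transcript law under $\mathbb P_0$ with respect to that under $\tilde{\mathbb P}_k$ is thus
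$$
\mathrm{KL}_k=\sum_i\mathbb E_0(r_{k,i}-1-\log r_{k,i})\le4\sum_i\mathbb E_0(r_{k,i}-1)^2 .
$$

Talagrand's inequality [21] states that $W_2^2\le2\,\mathrm{KL}$ relative to a standard Gaussian. It provides a coupling of a standard Gaussian $\xi$ with a Gaussian $\xi'$ conditioned on $\mathcal A_i$, such that $\mathbb E|\xi'-\xi|^2\le-2\log\mathbb P_0(\xi_i\in\mathcal A_i)$. Hence
$$
\sum_k\nu_k(r_{k,i}-1)^2\le16\,\mathbb E\sum_k\nu_k\langle\Delta_{k,i},\xi'-\xi\rangle^2\le-32\gamma\log\mathbb P_0(\xi_i\in\mathcal A_i).
$$
Summed over $i$ and averaged, the right side is $32\gamma$ times the entropy of the transcript. So $\sum_k\nu_k\mathrm{KL}_k\le C\gamma n$.

Squared Hellinger distance is at most relative entropy, so $\tilde{\mathbb P}_k(\hat k=k)\le2\mathbb P_0(\hat k=k)+2\mathrm{KL}_k$. Multiply by $\nu_k$ and sum. ∎

**The random design.** Put
$$
q=p/2,\qquad m=\min(N,D^2/\tau^8),\qquad a=\frac{\tau^3\sqrt m}q,\qquad a'=\frac{\sqrt m}{\tau q}.
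$$
The hypotheses give
$$
\tau^4M\le m\le N,\qquad aq\le D/\tau,\qquad a'\le a\le2\tau^{-3},\qquad aa'=\tau^2m/q^2. \tag{10}
$$
The design matrix is $X=(U,V)$ with $V=UW+\Xi$. Here $U$ and $\Xi$ are $N\times q$ with standard Gaussian entries, $W$ is $q\times q$ with $\mathcal N(0,1/m)$ entries, and the response is $y\sim\mathcal N(0,I_N)$. All are independent. Given $W$, this is model (2) with $\theta_0=0$ whenever $\|W\|\le1/4$. Standard Gaussian matrix bounds give
$$
\|W\|+\|X^\top X/N-I\|=O_P(\sqrt{q/m}). \tag{11}
$$

Write $\theta=N^{-1/2}H\zeta$ with $H=\mathrm{diag}(\sqrt a\,I_q,\sqrt{a'}\,I_q)$, and let $\mu=\mathcal N(0,I_p)$ in the variable $\zeta$. Let $f$ be the square root of the likelihood, normalized so that $\int f\,d\mu=1$. Then
$$
f\mu=\mathcal N(J^{-1}h,J^{-1}),\qquad h=\frac{HX^\top y}{2\sqrt N},\qquad J=I+\frac{HX^\top XH}{2N},
$$
and
$$
|h|^2+\mathrm{tr}(J-I)=O_P(aq). \tag{12}
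$$

**Public information.** Let $Y$ be the $N\times K$ matrix whose $i$th column is the restriction of $y$ to shard $i$, normalized to unit length. Put $P=I-YY^\top=\mathrm{diag}(P_1,\dots,P_K)$. Let $\mathcal P=(U,y,Y^\top V)$; this determines $h$.

Given $(U,y)$, the columns of $V$ are i.i.d. $\mathcal N(0,\Phi)$, where $\Phi=I+UU^\top/m$. Write $\bar V=\mathbb E[V\mid\mathcal P]$ and $\tilde V=V-\bar V$. We have
$$
V=YY^\top V+PUW+P\Xi, \tag{13}
$$
and $P\Xi$ is independent of $(W,Y^\top\Xi)$ given $(U,y)$. Given $\mathcal P$, the columns of $\tilde V$ are therefore i.i.d. centered Gaussian with covariance
$$
\tilde\Phi=\Phi-\Phi Y(Y^\top\Phi Y)^{-1}Y^\top\Phi=P+PU\Omega U^\top P .
$$
Here $\Omega\preceq I/m$ is the conditional covariance of a column of $W$.

Let $J_1=I+aU^\top U/(2N)$ and $J_0=\mathrm{diag}(J_1,(1+a'/2)I)$. Define $f_0$ by $f_0\mu=\mathcal N(J_0^{-1}h,J_0^{-1})$. Under this measure, the coordinates $(u,v)=J_0^{1/2}(\zeta-J_0^{-1}h)$ are standard Gaussian. Set
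$$
F=\frac{\sqrt{aa'}\;UJ_1^{-1/2}}{2N\sqrt{1+a'/2}},\qquad G=F^\top\tilde V,\qquad R=F^\top\tilde\Phi F,\qquad \sigma^2=q\,\mathrm{tr}R .
$$
Given $\mathcal P$, the variable $u^\top Gv$ is centered Gaussian with variance $\sigma_\zeta^2=|v|^2u^\top Ru$. Put
$$
L(\zeta)=\exp(-u^\top Gv-\sigma_\zeta^2/2).
$$
Call $\zeta$ *typical* if $|u|^2\le2q$, $|v|^2\le2q$ and $|\sigma_\zeta^2-\sigma^2|\le1$. Typicality is determined by $\mathcal P$.

**Lemma 4:** *(a) Let $A_i$ consist of the rows of $\tilde\Phi F$ in shard $i$. Then $A_i=P_iA_i$, and with probability tending to one,*
$$
\tau^2/C\le\sigma^2\le C\tau^2,\qquad \max_i\|A_i\|^2\le\frac{C\tau^2M}{mq^2}.
$$
*(b) The $f\mu$-measure of $\{\zeta\text{ typical}: f\le6f_0L\}$ tends to one in probability.*

**Proof:** With probability tending to one, the spectrum of $U^\top U/N$ lies in $[1/2,2]$ and every shard block satisfies $\|U_i\|\le3\sqrt M$. The identity $\tilde\Phi U=PU(I+\Omega U^\top PU)$ and (10) then give the claims on $A_i$.

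Since $Y^\top\Phi Y\succeq I$, $U^\top\Phi=(I+U^\top U/m)U^\top$ and $\mathbb E\|U^\top Y\|_{\rm F}^2=qK$,
$$
\mathbb E[\|F^\top\bar V\|_{\rm F}^2\mid U,y]=q\,\mathrm{tr}\,F^\top(\Phi-\tilde\Phi)F\le q\|F^\top\Phi Y\|_{\rm F}^2=O_P(\tau^2K/m)=o_P(1). \tag{14}
$$
All eigenvalues of $F^\top\Phi F$ are of order $aa'/m=\tau^2/q^2$. Thus $\|R\|\le C\tau^2/q^2$, and (14) gives $\sigma^2\asymp\tau^2$. This proves (a). The columns of $G$ are conditionally i.i.d. $\mathcal N(0,R)$, so also
$$
\|G\|=O_P(\tau/\sqrt q),\qquad \|G\|_{\rm F}^2=\sigma^2+o_P(1). \tag{15}
$$

In the coordinates $(u,v)$, the precision matrix of $f\mu$ is
$$
\begin{pmatrix}I&G\\G^\top&I\end{pmatrix}+\begin{pmatrix}0&F^\top\bar V\\ \bar V^\top F&\frac{a'}{2+a'}(V^\top V/N-I)\end{pmatrix}.
$$
The second matrix has Frobenius norm $o_P(1)$, by (14), (11) and $a'q/\sqrt m=1/\tau$. By (10)–(12), the mean of $f\mu$ in these coordinates has norm at most
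$$
\|J-J_0\|\,|h|=O_P(\tau/\sqrt q)\,O_P(\sqrt{aq})=o_P(1).
$$

Let $f_1\mu$ be the centered Gaussian law of $(u,v)$ whose precision is the first matrix. By (15), it exists with probability tending to one. The Gaussian relative entropy formula and Pinsker's inequality give $\|f\mu-f_1\mu\|_{TV}=o_P(1)$. In particular $(f\mu)(f>2f_1)=o_P(1)$.

Under $f_1\mu$, both $|u|^2/q$ and $|v|^2/q$, and also $u^\top Ru/\mathrm{tr}R$, equal $1+O_P(\tau/\sqrt q)$. Since $\tau^3/\sqrt q\to0$, typical points have measure $1-o_P(1)$ under $f_1\mu$, and hence under $f\mu$. Finally,
$$
f_1/f_0=\det(I-G^\top G)^{1/2}e^{-u^\top Gv}\le\exp(-u^\top Gv-\|G\|_{\rm F}^2/2).
$$
By (15), with probability tending to one this is at most $eL$ at every typical point. As $2e<6$, (b) follows. ∎

**Proof of Theorem 2:**

*Step 1: the prior.* Let $\mathcal C=\{(\Gamma_k,\zeta_k)\}$ be a Poisson process on $(0,\infty)\times\mathbb R^p$ with intensity $ds\otimes\mu$. It is independent of everything above and ordered by increasing $\Gamma_k$. Under the prior proportional to $\sum_k\Gamma_k^{-2}\delta_{\zeta_k}$, the posterior weights are proportional to $\tilde\Gamma_k^{-2}$, where $\tilde\Gamma_k=\Gamma_k/f(\zeta_k)$. By the mapping theorem, given the data, $\{(\tilde\Gamma_k,\zeta_k)\}$ is Poisson with intensity $ds\otimes f\mu$.

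Fix $t\ge1$ and call an atom *heavy* if $\tilde\Gamma_k\le t$. Two facts follow.

- The expected posterior mass of the other atoms is a universal function $\epsilon(t)$, which tends to zero as $t\to\infty$.
- A data-dependent set of $f\mu$-measure $o_P(1)$ contains no heavy atom, with probability tending to one.

For $\zeta\sim f\mu$ we have $N|\theta|^2\le a|\zeta|^2=O_P(aq)=o_P(D)$. Also, by (12),
$$
\int f(\log f)_+\,d\mu\le1+\tfrac12\{|h|^2+\mathrm{tr}(J-I)\}=o_P(D).
$$
With probability tending to one, every heavy atom therefore has $N|\theta|^2\le D/2$ and $\Gamma_k\le e^{D/2}$, and hence $k\le e^D$.

Let $\Pi$ be the prior conditioned on the atoms with $k\le e^D$ and $N|\theta|^2\le D/2$; if there are none, take $\Pi=\delta_0$. Its posterior gives the heavy atoms expected mass at least $1-\epsilon(t)-o(1)$. We show that no protocol finds one.

*Step 2: candidates.* Put $s_k=\Gamma_k/f_0(\zeta_k)$. By Lemma 4(b), with probability tending to one every heavy atom is typical and satisfies
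$$
s_k\le6tL(\zeta_k). \tag{16}
$$
Given $\mathcal P$, the process $\{(s_k,\zeta_k)\}$ is Poisson with intensity $ds\otimes f_0\mu$, and is independent of $\tilde V$. We have $\mathbb E[L^x\mid\mathcal P]=e^{x(x-1)\sigma_\zeta^2/2}$. Taking $x=3/4$ and $x=3/2$ gives, for typical $\zeta$ and conditionally on $\mathcal P$,
$$
\mathbb E\min(6tL,e^{\sigma^2/4})\le C_te^{-\sigma^2/32},\qquad \mathbb E(6tL-e^{\sigma^2})_+\le C_te^{-\sigma^2/8}.
$$
These bound the expected numbers of typical atoms satisfying (16) with $s_k<e^{\sigma^2/4}$ and with $s_k>e^{\sigma^2}$. So with probability tending to one, every heavy atom belongs to
$$
\mathcal K=\{k:\ \zeta_k\text{ is typical},\ e^{\sigma^2/4}\le s_k\le e^{\sigma^2}\}.
$$
This finite set is determined by $(\mathcal P,\mathcal C)$.

Consider $\sum s_k^{-1}(u_k\otimes v_k)(u_k\otimes v_k)^\top$, summed over all atoms with $s_k$ in this interval. Given $\mathcal P$, its mean is $\frac34\sigma^2I$. By the Poisson variance formula, its mean squared Frobenius deviation is at most $e^{-\sigma^2/4}(q+2)^4$. This tends to zero because $\sigma^2\asymp\log^2M$ and $q\le M$. Likewise, $\sum_{\mathcal K}s_k^{-1}$ has conditional mean at most $\sigma^2$. With probability tending to one, therefore,
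$$
\sum_{k\in\mathcal K}s_k^{-1}\le\tau^3,\qquad \sum_{k\in\mathcal K}s_k^{-1}(u_k^\top\Psi v_k)^2\le\sigma^2\|\Psi\|_{\rm F}^2\quad\text{for all }\Psi. \tag{17}
$$

*Step 3: communication.* Make the output machine publish the index $\hat k$ of its atom, or a failure symbol if its output is not an atom of $\Pi$. This costs at most $2D$ bits. The transcript then has length
$$
n\le\tau^{-5}p^2m/M+2D .
$$

Fix $(\mathcal P,\mathcal C)$ satisfying (17) and the bounds of Lemma 4(a). Let $\mathbb P_0$ be the conditional law of $V$, and let $\mathbb P_k=L(\zeta_k)\mathbb P_0$. Then
$$
\mathbb P_0\{\hat k\in\mathcal K\text{ and (16) holds for }\hat k\}\le6t\sum_{k\in\mathcal K}s_k^{-1}\,\mathbb P_k(\hat k=k). \tag{18}
$$
By the Gaussian shift formula, $\mathbb P_k$ is the law of $V-\tilde\Phi Fu_kv_k^\top$ with $V\sim\mathbb P_0$. On shard $i$ the shift is $\Delta_{k,i}=-A_iu_kv_k^\top$.

In this representation, condition also on $W$. By (13), the remaining randomness of machine $i$ is $P_i\Xi_i$. These are independent standard Gaussians, on subspaces that contain the shifts. By Lemma 4(a) and (17), Lemma 3 applies with
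$$
\nu_k=s_k^{-1},\qquad \delta^2=C\tau^{-2},\qquad \gamma=\frac{C\tau^4M}{mq^2}.
$$
Its bound does not depend on $W$. The right side of (18) is thus at most
$$
Ct\Big\{e^{-\tau^2/C}+\frac{\tau^4Mn}{mq^2}+K\tau^3e^{-\tau^2/C}\Big\}\longrightarrow0 .
$$

*Step 4: fixing the prior.* None of the exceptional events above depends on the protocol. The last bound is uniform over protocols, including those that depend on $\mathcal C$. Let $t\to\infty$ slowly enough that all the error terms still vanish.

By Markov's inequality, we can fix realizations of $\mathcal C$ for which the exceptional events have conditional probability $o(1)$ and the heavy atoms have expected posterior mass $1-o(1)$. For the resulting priors, every protocol within the budget outputs a heavy atom with probability $o(1)$. Its error, averaged over $W$, therefore tends to one. Since $\mathbb P(\|W\|\le1/4)\to1$, the error tends to one for some admissible choice of $\Sigma$. ∎

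### 5.3 Proof of Corollary 1

The lower bound is Theorem 2. For the upper bounds, let $X^{(i)}$ be the design matrix of shard $i$. In model (2),
$$
S=\beta(y-Xc)^\top X(\theta-c),\qquad B_i=\tfrac12\beta K|X^{(i)}(\theta-c)|^2 .
$$
Except with exponentially small probability, all data entries are at most $N$ in absolute value. Since $p\le N\le M^2$, rounding centers, scores and Gram matrices to $C\tau$ bits per entry changes $S$ and $B_i$ by at most $1/N$, uniformly on $\Theta$. The computed truncation sets then satisfy (4), and rounding adds $O(1/N)$ to the error of each stage.

With $\lambda=2$, Algorithm 1 thus uses at most $C\tau^2Kp$ bits. By Theorem 1, its error is $O(1/\tau)$ when $D\le\sqrt M/\tau$.

For $D\ge\tau^6\sqrt M$, put $k=\lceil\tau^3D^2/M\rceil$. If $k\ge K$, every machine publishes its Gram matrix and its score at zero, which determine the posterior up to rounding. Otherwise, the first $k$ machines publish their Gram matrices, which determine $B_1$ for a merged shard of size $kM$. The single-shard bound of Theorem 1 then gives error
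$$
O\big(\tau D/\sqrt{kM}+\tau^{-1/2}\big)=O(\tau^{-1/2}).
$$
In both cases the cost is at most $C\tau^2Kp+C\tau p^2\min(k,K)$ bits, as required. ∎
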